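# Finding a maximum clique takes nearly n/2 counterexamples unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many counterexamples a polynomial time student needs in order to compute an optimal solution. Ranjan, Chari and Rohatgi proved a lower bound of $n^{1-\epsilon}$ for $LEXMAXSAT$ and several graph problems, assuming that $PH$ does not collapse. Assuming only $NP\not\subseteq P/poly$, we prove that $MAXCLIQUE$, $MAXINDSET$ and $MINCOVER$ need more than $(1/2-\epsilon)n$ counterexamples on infinitely many $n$-vertex graphs, for every $\epsilon>0$. This is tight, since $n/2$ always suffice. The constant $1/2$ uses the recent factor-two hardness theorem for vertex cover; the older 2-to-2 Games Theorem gives $1-1/\sqrt2$. For $LEXMAXSAT$ we show that, unless $NP\subseteq coNP/poly$, a probabilistic student allowed $n^{1-\epsilon}$ counterexamples succeeds with probability less than $2^{-n^{1-\epsilon}}$ on infinitely many formulas of length $n$.

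## 1 Introduction

In the counterexample model of Krajíček, Pudlák and Sgall [KPS90], a polynomial time student proposes solutions to an optimization problem. An all-powerful teacher answers each proposal that is not optimal with a better one. The cost of a computation is the number of such answers under the least helpful teacher. A student who merely repeats what she is told follows the *trivial strategy*, and finds a maximum clique of an $n$-vertex graph at cost at most $n$.

Ranjan, Chari and Rohatgi [RCR93] showed that if $PH$ does not collapse, then no student achieves cost $n^{1-\epsilon}$ for $LEXMAXSAT$, $MAXCLIQUE$, $MAXINDSET$ or $MINCOVER$, even with inverse polynomial probability. They suggested that for the graph problems the trivial strategy is optimal, possibly up to polylogarithmic factors. More recently, Ježil and Tsintsilidas [JT26] extended the round hierarchy of [KPS90] to students who make many proposals at once. Their separations assume $NP\not\subseteq P/poly$ and concern sublinear numbers of rounds for specially constructed search problems. We know of no earlier linear lower bound for the graph problems.

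We determine the leading term of their cost. If $NP\not\subseteq P/poly$, it is $n/2$. The best strategy, up to $\epsilon n$ counterexamples, is to start from a maximal matching and then repeat the teacher's answers. The lower bound holds infinitely often, even for probabilistic students with polynomial advice. For such students the hypothesis is also necessary, since they need no counterexamples if $NP\subseteq P/poly$.

The proof in [RCR93] takes a disjoint union of hard graphs, so it spends a whole hard graph's worth of vertices on each counterexample. We can afford only about two vertices per counterexample. We therefore store most of the hard instances in the edges, in the spirit of lower bounds for kernels [DvM14], and check their solutions in one small gadget that is used repeatedly. Between uses, the student's progress is transferred to a tensor product of graphs in which independent sets are hard to approximate.

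Section 2 gives the definitions and the results we use. Section 3 proves a lemma on hard distributions, and illustrates it by deriving the known bound for $LEXMAXSAT$ from $NP\not\subseteq P/poly$. Section 4 proves the main result (Theorem 5 and Corollary 1). Section 5 lowers the success probability for $LEXMAXSAT$ from inverse polynomial to $2^{-n^{1-\epsilon}}$, assuming $NP\not\subseteq coNP/poly$.

## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$. Graphs are simple and unweighted, and $\alpha(G)$ is the size of a largest independent set of $G$.

The problems $MAXCLIQUE$, $MAXINDSET$ and $MINCOVER$ ask for a largest clique, a largest independent set and a smallest vertex cover. For these problems the size $n$ of an instance is its number of vertices. Complementing the graph, or the solution, turns a protocol for any one of them into a protocol of the same cost for another.

$LEXMAXSAT$ asks for the lexicographically greatest satisfying assignment of a formula, and $n$ is the length of the formula. All our hard formulas are satisfied by the all-zero assignment, so a first feasible solution is always at hand.

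### 2.1 The counterexample model

**Definition 1** *In each round of a protocol, the* student *presents a feasible solution, using time polynomial in the size of the instance. If the solution is optimal, the computation ends. Otherwise the* teacher *returns a strictly better solution, called a* counterexample. *Both parties may use the history of the computation.*

We allow the student random coins and polynomial advice. Any polynomial number of her moves can thus be computed by a polynomial size circuit from the instance, her coins and the teacher's answers. The teacher has no resource bound.

**Definition 2** *A problem* needs more than $f(n)$ counterexamples *if the following holds for every student and every polynomial $q$. For infinitely many $n$ there are an instance of size $n$ and a teacher such that the probability of finishing with at most $f(n)$ counterexamples is less than $1/q(n)$.*

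Such a problem lies outside both the deterministic class $\mathcal C[f(n)]$ and the probabilistic class $\mathcal{PC}[f(n)]$ of [RCR93]. The latter consists of the problems for which a uniform student meets the bound $f(n)$ with inverse polynomial probability against every teacher.

### 2.2 Known results

**Theorem 1** ([RCR93]) *If $PH$ does not collapse, then for every $\epsilon>0$ none of $LEXMAXSAT$, $MAXCLIQUE$, $MAXINDSET$ and $MINCOVER$ is in $\mathcal{PC}[n^{1-\epsilon}]$.*

Both of our hypotheses follow from that of Theorem 1. Indeed, $PH\neq\Sigma_3^P$ implies $NP\not\subseteq coNP/poly$ [Yap83], which implies $NP\not\subseteq P/poly$.

We use the following gap theorems.

**Theorem 2** *For every fixed $\gamma>0$ it is $NP$-hard to distinguish $s$-vertex graphs with $\alpha(G)\ge(b-\gamma)s$ from those with $\alpha(G)\le\gamma s$ (for $\gamma<b/2$), where*

*(a) $b=1-1/\sqrt2$* [KMS17, DKKMS18, BKS19, KMS23];

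*(b) $b=1/2$* [Ope26].

Part (a) is a consequence of the 2-to-2 Games Theorem. Part (b) was first obtained under the Unique Games Conjecture by Khot and Regev [KR08]. Its unconditional form is the explicit gap theorem of the preprint [Ope26].

## 3 The Complexity of Solving a Fresh Instance

A *puzzle family* consists of sets $Z_s$ of strings of length polynomial in $s$, called *puzzles*, together with a polynomial time test for solutions of polynomial length. The family is *hard* if no circuits of size polynomial in $s$ find a solution of every puzzle in $Z_s$.

The following lemma is the covering argument of [KPS90] and [RCR93, Lemma 1], stated for distributions.

**Lemma 1** *Let a puzzle family be hard and let $\pi$ be a polynomial. For infinitely many $s$ there is a distribution $D$ on $Z_s$ such that every circuit of size at most $\pi(s)$ solves a puzzle drawn from $D$ with probability less than $1/\pi(s)$.*

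**Proof:** Suppose not. Then for all large $s$ and every nonempty $Z\subseteq Z_s$, some circuit of size at most $\pi(s)$ solves a $1/\pi(s)$ fraction of $Z$. Start with $Z=Z_s$, remove the puzzles solved by such a circuit, and repeat. After $O(\pi(s)(1+\log|Z_s|))$ repetitions nothing is left. Running all these circuits and testing their outputs solves every puzzle, contrary to hardness. ∎

We apply the lemma to instances built from polynomially many independent samples of $D$. When we ask whether the student solves one of them unaided, all the others can be wired into a circuit together with their solutions.

**Notation:** Let every $x\in\{0,1\}^s$ encode a CNF formula $\phi_x$, padded to have $s$ variables. Ill-formed strings encode an unsatisfiable formula. Put $\chi(x)=1$ if $\phi_x$ is satisfiable and $\chi(x)=0$ otherwise. For $\mathbf x=(x_1,\dots,x_r)$ let

$$F_{\mathbf x}=\bigwedge_{i=1}^r\bigl(\neg z_i\vee\phi_{x_i}(w_i)\bigr).$$

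The variables form $r$ disjoint *groups* $(z_i,w_i)$ and are ordered $z_1,w_1,z_2,w_2,\dots$. Let $opt(x_i)$ be the greatest assignment to group $i$ that satisfies the $i$-th conjunct. Its first bit is $\chi(x_i)$, and the optimum of $F_{\mathbf x}$ is the concatenation of the $opt(x_i)$.

The *correcting teacher* finds the first group $i$ on which a proposal differs from the optimum, and replaces that group by $opt(x_i)$. The result is always a counterexample.

The length $n$ of $F_{\mathbf x}$ lies between $r$ and $s^{O(1)}r\log r$. Given $0<\epsilon<1$, we take $r=2s^c$, with the integer $c$ so large that

$$n^{1-\epsilon}\le r^{1-\epsilon/2}\qquad\text{for all large } s. \tag{1}$$

**Theorem 3** *If $NP\not\subseteq P/poly$, then for every $0<\epsilon<1$, $LEXMAXSAT$ needs more than $n^{1-\epsilon}$ counterexamples.*

**Proof:** The satisfiable $x$, with satisfying assignments as solutions, form a hard puzzle family. Fix a student and a polynomial $q$. Take $s$ and $D$ from Lemma 1 for a sufficiently large polynomial $\pi$, and draw $x_1,\dots,x_r$ independently from $D$.

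For each $i$ consider the following circuit with input $x_i$. The student's coins, the other $x_j$ and their optima are wired in. It simulates up to $r$ rounds against the correcting teacher. If a proposal has $z_i=1$, it outputs $w_i$. If $z_i=0$, then group $i$ is not optimal, so the circuit knows which group the teacher corrects. It gives up if this is group $i$, and otherwise makes the correction. This circuit has size at most $\pi(s)$, so it succeeds with probability less than $1/\pi(s)$.

If the student finishes with fewer than $r$ counterexamples, some group is never corrected, and the circuit for that group succeeds. This has probability less than $r/\pi(s)$, and by averaging the same holds for some fixed $\mathbf x$. For large enough $\pi$ we have $r/\pi(s)\le1/q(n)$. Now apply (1). ∎

## 4 Tight Bounds in Counterexample Computations

It is enough to treat $MAXINDSET$. The upper bound comes from the classical approximation algorithm for vertex cover.

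**Theorem 4** *A uniform deterministic student solves $MAXINDSET$ with at most $n/2$ counterexamples.*

**Proof:** She finds a maximal matching, with $\mu\le n/2$ edges, and presents the $n-2\mu$ unmatched vertices. She then follows the trivial strategy. No independent set has more than $n-\mu$ vertices, so she receives at most $\mu$ counterexamples. ∎

For rationals $0<\delta\le\beta<1$, let $\Pi(\beta,\delta)$ be the following puzzle family. A puzzle is a graph $G$ on $[s]$ with $\alpha(G)\ge\beta s$, and a solution is an independent set of size at least $\delta s$. Call $\beta$ a *hard density* if $\Pi(\beta,\delta)$ is hard for every rational $\delta\in(0,\beta]$.

Assume for now that a hard density exists, and let $\beta^*$ be the supremum of the hard densities. The first proposal in Theorem 4 has size at least $2\alpha(G)-n$, so $\beta^*\le1/2$. We shall prove a lower bound of $(\beta^*-\epsilon)n$.

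Our graph has three kinds of parts.

- A small *verifier* awards one vertex for each solved puzzle in a list of *tickets*.
- *Handles* determine, through their edges, which list the verifier checks.
- *Blocks* make up almost all the vertices. When a list is used up, the teacher reveals a larger independent set in one block. This set conflicts with the old handles, so the verifier has to start again on a new list.

### 4.1 Parameters

Fix $0<\epsilon<\beta^*$ and choose the following constants in order.

1. Choose an integer $h\ge2$ such that $T=h^2$ satisfies $(T-1)/(T+4h+1)\ge1-\epsilon/2$. Put $R=T+2h$.
2. Choose a rational $\eta>0$ with $(2T+7)\eta<\epsilon/2$.
3. Choose a hard density $\beta>\beta^*-\eta$. Since $\beta+\eta$ is not a hard density, $\Pi(\beta+\eta,\delta_0)$ has polynomial size circuits for some $\delta_0>0$.
4. Choose a rational $\delta\in(0,\beta]$ with $T\delta\le\delta_0$ and $R^3T\delta\le\eta$.

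From now on, "puzzle" and "solution" refer to the hard family $\Pi(\beta,\delta)$. For each puzzle on $[s]$ fix an independent set of size exactly $\lceil\beta s\rceil$, called its *key*. A key is in particular a solution. Put

$$N=s^T,\qquad u=\lceil\beta s\rceil s^{T-1},\qquad e=\lfloor(T+3)\eta N\rfloor,\qquad g=u-e .$$

Then $\beta N\le u\le N$, and

$$g-e=u-2e>(\beta^*-\epsilon/2)N>0. \tag{2}$$

### 4.2 Blocks

The tensor product $G_1\times\dots\times G_T$ of graphs on $[s]$ has vertex set $[s]^T$. Two tuples are adjacent if they are adjacent in every coordinate. The next lemma iterates a partition due to Zhu [Zhu11], which was also used by Tóth [Tót11].

**Lemma 2** *Let $Q\subseteq[T]$ be nonempty. Let $Y\subseteq[s]^T$ be such that any $x,x'\in Y$ have a coordinate $k\in Q$ with $x_kx'_k\notin E(G_k)$. If $|Y|\ge T\delta N$, then in polynomial time one can find an independent set of size at least $\delta s$ in some $G_k$ with $k\in Q$.*

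**Proof:** Write $Q=\{k_1,\dots,k_m\}$. Let $Y_l$ consist of those $x\in Y$ for which some $x'\in Y$ is adjacent to $x$ in coordinates $k_1,\dots,k_l$ and equal to $x$ in all other coordinates. Then $Y_0=Y$ and $Y_m=\emptyset$. Hence the sets $A_l=Y_{l-1}\setminus Y_l$ cover $Y$, and some $A_l$ has at least $\delta N$ elements.

Suppose that $x,y\in A_l$ differ only in coordinate $k_l$ and are adjacent there. Let $y'$ witness that $y\in Y_{l-1}$. Then $y'$ is adjacent to $x$ in coordinates $k_1,\dots,k_l$ and equal to $x$ elsewhere. So $x\in Y_l$, a contradiction.

Thus each of the $N/s$ lines in direction $k_l$ meets $A_l$ in an independent set of $G_{k_l}$. One of these sets has size at least $\delta s$. All the sets involved can be listed in time polynomial in $N$. ∎

Fix a bijection $p\mapsto(row(p),col(p))$ from $[T]$ to $[h]^2$. There are $R$ *regions*: the main regions $1,\dots,T$, the row markers $a_1,\dots,a_h$, and the column markers $b_1,\dots,b_h$. For $p\in[T]$ put

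$$M_p=\{1,\dots,p\}\cup\{a_{row(p)},\,b_{col(p)}\}.$$

The *block* built from puzzles $G_1,\dots,G_T$ has a vertex $(\rho,x)$ for each region $\rho$ and each $x\in[s]^T$. Distinct vertices $(\rho,x)$ and $(\rho',x')$ are **non**adjacent exactly when

$$\text{there is a } k\in[T]\text{ with }\rho,\rho'\in M_k\text{ and }x_kx'_k\notin E(G_k). \tag{3}$$

Every region lies in some $M_k$ and the graphs have no loops, so (3) also holds when the two vertices coincide. For each $p$, the set

$$J_p=\{(\rho,x):\rho\in M_p,\ x_p\text{ is in the key of }G_p\}$$

is independent and has size $(p+2)u$.

Call the block *thin* if $\alpha(G_1\times\dots\times G_T)\le(\beta+\eta)N$. In a thin block, one cannot do much better than $J_p$ without solving a later puzzle.

**Lemma 3** *Let $U$ be an independent set of a thin block and let $p\in[T]$. Either a polynomial time procedure, given $U$, $p$ and the puzzles, finds a solution of some $G_k$ with $k>p$, or both of the following hold:*

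*(i) $|U|\le(p+2)u+e$;*

*(ii) if one of the two marker regions in $M_p$ contains no vertex of $U$, then $|U|\le(p+1)u+e$.*

*In particular, (i) and (ii) always hold for $p=T$.*

**Proof:** Call two regions, possibly equal, *linked* if they lie in a common $M_k$ with $k\le p$. For $x\in[s]^T$ let $U(x)=\{\rho:(\rho,x)\in U\}$. For each unlinked pair put

$$Y_{\rho\rho'}=\{x:\rho,\rho'\in U(x)\}.$$

If $x,x'\in Y_{\rho\rho'}$, then (3) applied to $(\rho,x)$ and $(\rho',x')$ gives a $k>p$ with $x_kx'_k\notin E(G_k)$. For $p=T$ these sets are therefore empty. For $p<T$, if one of them has at least $T\delta N$ elements, Lemma 2 finds a solution of some $G_k$ with $k>p$.

Otherwise, there are at most $R^2T\delta N$ tuples $x$ for which $U(x)$ contains an unlinked pair. They account for at most $R^3T\delta N\le\eta N$ vertices of $U$.

For every other $x$, the set $U(x)$ contains no main region above $p$, at most one row marker and at most one column marker. So $|U(x)|\le p+2$. If equality holds, then $U(x)$ contains the main region $p$. This region is linked only to members of $M_p$, so $U(x)=M_p$. Under the hypothesis of (ii) we therefore have $|U(x)|\le p+1$.

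Finally, (3) shows that $\{x:U(x)\ne\emptyset\}$ is independent in the tensor product. By thinness it has at most $u+\eta N$ elements. Hence

$$|U|\le(p+2)(u+\eta N)+\eta N\le(p+2)u+(T+3)\eta N.$$

Since $|U|$ and $u$ are integers, (i) follows. The same computation with $p+1$ in place of $p+2$ gives (ii). ∎

### 4.3 The verifier and the whole graph

By the Cook–Levin construction there is a CNF formula $\Phi$, of size polynomial in $s$, with the following input variables:

- a table $y$ of $h\times g$ graphs on $[s]$;
- an index $c\in[h]$;
- bits $z_1,\dots,z_g$;
- sets $w_1,\dots,w_g\subseteq[s]$.

An assignment to the inputs extends to a satisfying assignment of $\Phi$ exactly when $w_i$ is a solution of $y[c,i]$ for every $i$ with $z_i=1$.

The *verifier* $V$ is a weighted form of the textbook reduction from satisfiability to independent set. For each occurrence of a literal in $\Phi$ it has a *class* of $g+1$ pairwise nonadjacent vertices. Two classes are completely joined if they belong to the same clause or carry complementary literals.

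We say that a vertex *pins* some variables to given values if it is joined to every class whose literal is falsified by those values. The verifier has $g$ further vertices $v_1,\dots,v_g$, and $v_i$ pins $z_i$ to $1$. Let $W$ be $g+1$ times the number of clauses. An independent set has at most $W$ vertices in the classes, and so at most $W+g$ vertices in $V$.

Let $t$ be the number of vertices of $V$. It is polynomial in $s$. A *stage* is a pair $(j,p)\in[t]\times[T]$. For each stage we take one puzzle $G_{j,p}$ and $g$ further puzzles $K_{j,p,1},\dots,K_{j,p,g}$, the *tickets* of the stage.

The graph $\Gamma$ consists of $V$, the blocks $H_1,\dots,H_t$, and the handles. Block $H_j$ is built from $G_{j,1},\dots,G_{j,T}$. For each $j$ there are $h$ *row handles* and $h$ *column handles*, each a set of $u$ pairwise nonadjacent vertices. The remaining edges of $\Gamma$ are exactly the following.

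- Two distinct handles are completely joined, unless they are a row handle and a column handle with the same $j$.
- Each vertex of row handle $(j,l)$ is joined to all vertices of $H_j$ in the regions $a_{l'}$ with $l'\ne l$. It also pins $y$ to the table defined by $y[col(p),i]=K_{j,p,i}$ for all $p$ with $row(p)=l$.
- Each vertex of column handle $(j,l)$ is joined to all vertices of $H_j$ in the regions $b_{l'}$ with $l'\ne l$. It also pins $c$ to $l$.

The *handles of stage $(j,p)$* are row handle $(j,row(p))$ and column handle $(j,col(p))$. An independent set meets at most two handles. If it meets two, they are the handles of a unique stage.

The graph $\Gamma$ can be built from the puzzles in polynomial time, without their keys. Its number of vertices depends only on $s$ and satisfies

$$n=t(RN+2hu)+t\le t(T+4h+1)N. \tag{4}$$

**Lemma 4** *Let $1\le i\le g$.*

*(i) From the puzzles and the keys of the first $i$ tickets of a stage, one can compute in polynomial time an independent set of $W+i$ vertices of $V$ that has no edge to the handles of that stage.*

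*(ii) Suppose an independent set of $\Gamma$ meets both handles of a stage and has at least $W+i$ vertices in $V$. Then one can compute from it, in polynomial time, solutions of $i$ different tickets of that stage.*

**Proof:** For (i), give $y$ and $c$ the values pinned by the handles. Set exactly $z_1,\dots,z_i$ to $1$, and let $w_1,\dots,w_i$ be the keys. Extend this to a satisfying assignment by evaluating the auxiliary variables of $\Phi$. Take the class of one true literal from each clause, together with $v_1,\dots,v_i$.

For (ii), the set contains at least $i$ of the vertices $v_l$. It has at least $W+1-g>W-(g+1)$ vertices in the classes, so it meets a class of every clause. The literals of these classes are consistent with each other. They are also consistent with the values pinned by the two handles and by the chosen $v_l$, and these pins concern disjoint sets of variables.

Any assignment extending these literals and values satisfies $\Phi$. In such an assignment, $w_l$ solves the $l$-th ticket of the stage for every chosen $v_l$. ∎

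### 4.4 The teacher

A *step* is a triple $(j,p,i)$ with $j\in[t]$, $p\in[T-1]$ and $e<i\le g$. The teacher goes through the steps in lexicographic order, one per round. By (2), (4) and the choice of $h$, the number of steps is

$$t(T-1)(g-e)>(1-\epsilon/2)(\beta^*-\epsilon/2)\,n\ge(\beta^*-\epsilon)n. \tag{5}$$

Suppose that at step $(j,p,i)$ the student proposes the independent set $S$. Let $U_{j'}$ be its part in block $H_{j'}$. The teacher's *reply* is the union of the following sets.

- Both handles of stage $(j,p)$, and the set of $W+i$ verifier vertices from Lemma 4(i).
- In each block $j'<j$, the larger of $U_{j'}$ and that block's $J_T$.
- In block $j$, the set $J_p$ if $U_j$ has an edge to the handles of stage $(j,p)$, and otherwise the larger of $U_j$ and $J_p$.
- In each block $j'>j$, the set $U_{j'}$.

The reply is independent. Indeed, blocks have no edges to each other or to $V$, the chosen handles have no edges to blocks other than $H_j$, and they have no edges to $J_p$.

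The reply uses only the keys of the puzzles $G_{j',T}$ with $j'<j$, of $G_{j,p}$, and of $K_{j,p,1},\dots,K_{j,p,i}$. Call a puzzle *fresh* at a step if it is not on this list for any earlier step. Here puzzles are identified by their indices, so freshness depends only on the step.

Given $S$, run the procedure of Lemma 3 for every block and every $p$, and run the procedure of Lemma 4(ii) wherever it applies. We say that $S$ *exposes* a puzzle if this produces a solution of it. The computation takes polynomial time and uses no keys.

**Lemma 5** *Suppose that all blocks are thin, and that the proposal $S$ at step $(j,p,i)$ exposes no fresh puzzle. Then the reply is larger than $S$.*

**Proof:** The puzzles $G_{j,k}$ with $k>p$ are fresh, so $U_j$ satisfies the bounds of Lemma 3 for $p$. Every $U_{j'}$ satisfies those bounds for $T$. In passing from $S$ to the reply, block $j$ therefore loses at most $e$ vertices, and no other block gets smaller.

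Outside the blocks, the reply has $2u+W+i$ vertices. Let $d$ be the number of vertices of $S$ outside the blocks. There are four cases.

*Case 1: $S$ meets at most one handle.* Then $d\le u+W+g$, so the total gain is at least $u+i-g-e=i>0$.

In the other cases, $S$ meets the two handles of some stage $(j',p')$.

*Case 2: $(j',p')=(j,p)$.* Then $U_j$ has no edge to these handles, so block $j$ does not get smaller. The tickets of this stage with index at least $i$ are fresh, and any $i$ different tickets include one of them. By Lemma 4(ii), $d\le2u+W+i-1$. The gain is at least $1$.

*Case 3: $(j',p')$ comes after $(j,p)$, or $p'=T$.* All tickets of $(j',p')$ are fresh, so $d\le2u+W$ by Lemma 4(ii). The gain is at least $i-e>0$.

*Case 4: $(j',p')$ comes before $(j,p)$, and $p'<T$.* Put $\bar p=p$ if $j'=j$, and $\bar p=T$ if $j'<j$. Then $p'\ne\bar p$, so they differ in their row or in their column. One of the handles met by $S$ is therefore joined to an entire marker region of $M_{\bar p}$ in $H_{j'}$.

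By Lemma 3(ii), $|U_{j'}|\le(\bar p+1)u+e$. The reply has at least $(\bar p+2)u$ vertices in that block, so the block gains at least $u-e$. The other blocks lose at most $e$ in total. Since $d\le2u+W+g$, the gain is at least

$$(u-e)-e-(g-i)=i-e>0.\qquad∎$$

**Theorem 5** *Suppose that a hard density exists, and let $\beta^*$ be the supremum of the hard densities. For every $0<\epsilon<\beta^*$, $MAXINDSET$ needs more than $(\beta^*-\epsilon)n$ counterexamples.*

**Proof:** Fix a student and a polynomial $q$. Take $s$ and $D$ from Lemma 1, applied to $\Pi(\beta,\delta)$ with a polynomial $\pi$ specified below. Draw all $tT(g+1)$ puzzles independently from $D$. The teacher gives the replies defined above for as long as they are counterexamples. If one is not, or if the steps run out, the teacher continues in any legal way.

For each puzzle $P$ we define a circuit $C_P$ with input $P$. The student's coins, the other puzzles and their keys are wired in. The circuit does the following.

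1. It runs the circuit for $\Pi(\beta+\eta,\delta_0)$ on the tensor product belonging to each block. Whenever this returns an independent set of size at least $\delta_0N\ge T\delta N$, it applies Lemma 2 with $Q=[T]$.
2. It builds $\Gamma$ and simulates the protocol up to and including the first proposal whose reply uses the key of $P$. It stops sooner if a reply is not a counterexample or the steps run out. It computes the solutions exposed by every proposal it has seen.
3. It outputs a solution of $P$ if it has found one.

The size of $C_P$ is bounded by a polynomial in $s$ that does not depend on $D$ or on the wired-in values. Choose $\pi$ to exceed both this polynomial and $tT(g+1)q(n)$. For any fixed wired-in values, $C_P$ succeeds with probability less than $1/\pi(s)$. Hence the probability that some $C_P$ succeeds is less than $1/q(n)$.

Suppose that none succeeds. Then every block is thin, since otherwise item 1 would solve one of its puzzles. Moreover, every reply is a counterexample. If not, consider the first step at which this fails. By Lemma 5 the proposal at that step exposes a fresh puzzle $P$. No earlier reply used the key of $P$, so $C_P$ reaches that proposal and succeeds, a contradiction.

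By (5), the probability that the student finishes with at most $(\beta^*-\epsilon)n$ counterexamples is therefore less than $1/q(n)$. By averaging, this also holds over her coins alone for some fixed choice of the puzzles. There are infinitely many such $s$, and $n\ge s$. ∎

**Corollary 1** *If $NP\not\subseteq P/poly$, then for every $0<\epsilon<1/2$, each of $MAXCLIQUE$, $MAXINDSET$ and $MINCOVER$ needs more than $(1/2-\epsilon)n$ counterexamples. Each can be solved with at most $n/2$.*

**Proof:** Let $0<\delta\le\beta<1/2$ be rational, and choose $0<\gamma<\min(\delta,1/2-\beta)$. A circuit for $\Pi(\beta,\delta)$, followed by a test of its output, decides the gap problem of Theorem 2(b). Thus every rational $\beta\in(0,1/2)$ is a hard density, and $\beta^*=1/2$. Apply Theorems 5 and 4. ∎

This is our only use of [Ope26]. With Theorem 2(a) in its place, the same argument gives the lower bound $(1-1/\sqrt2-\epsilon)n$.

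## 5 Protocols with Small Success Probability

By guessing, a student finds the optimum of a formula of length $n$ with probability at least $2^{-n}$. We now show that, unless $NP\subseteq coNP/poly$, $n^{1-\epsilon}$ counterexamples cannot raise this to $2^{-n^{1-\epsilon}}$ on all formulas. Drucker [Dru13] proved a bound of this form for satisfiability algorithms that have no teacher.

The next lemma is a variant of his direct product theorems. We follow his plan of conditioning on success in some coordinates and using nondeterminism to handle the conditioning. We need a version in which the distribution is arbitrary and the circuit depends on it, so we give a full proof.

We use the lower bound protocol of Goldwasser and Sipser [GS86] in its standard nonuniform form. There are polynomial size nondeterministic circuits which, given a circuit $B$ and an integer $\theta\ge1$ in binary, accept if $B$ has at least $\theta$ satisfying inputs and reject if it has at most $\theta/2$.

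**Lemma 6** *Let $\kappa=1/120$, and let $m=m(s)\ge s$ and $\pi(s)$ be polynomials. Suppose that for all large $s$ and every distribution $D$ on $\{0,1\}^s$, some circuit $C$ of size at most $\pi(s)$ satisfies*

$$\Pr_{\mathbf x\sim D^m}\bigl[C(\mathbf x)=(\chi(x_1),\dots,\chi(x_m))\bigr]\ge2(1-\kappa)^m .$$

*Then $NP\subseteq coNP/poly$.*

**Proof:** Fix $D$ and $C$, and put $q=(1-\kappa)^m$ and $L=(sm)^2$. We first find a small nondeterministic circuit that recognizes unsatisfiability with error at most $3/10$ under $D$.

Draw lists $\Lambda_1,\dots,\Lambda_m$, each consisting of $L$ independent samples of $D$. Entries are always counted with multiplicity. Let $i\in[m]$, let $\mathbf v$ be any sequence of $i-1$ strings of length $s$, and let $y\in\{0,1\}^s$. For a bit $b$, let $N_b(\mathbf v,y)$ count the ways of completing $(\mathbf v,y)$ with one entry from each of $\Lambda_{i+1},\dots,\Lambda_m$ so that $C$ is correct in its first $i-1$ outputs and has $i$-th output $b$.

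The correct answers for $\mathbf v$ can be wired in. So for each integer $\theta\in[1,L^m]$ there is a polynomial size nondeterministic circuit $A_{\mathbf v,\theta}$ that accepts $y$ if $N_0(\mathbf v,y)\ge\theta$ and rejects $y$ if $N_0(\mathbf v,y)\le\theta/2$. We regard it as a test for $\chi(y)=0$. It depends on the lists after $\Lambda_i$, but not on $\Lambda_i$.

*Fixing the lists.* By Hoeffding's inequality, the error of $A_{\mathbf v,\theta}$ under $D$ exceeds its error on $\Lambda_i$ by more than $1/10$ with probability at most $\exp(-L/50)$. There are at most $m2^{sm}L^m=2^{O(sm)}$ tests. For large $s$, the probability that this happens for any of them is less than $q$.

The success rate of $C$ on $\Lambda_1\times\dots\times\Lambda_m$ has expectation at least $2q$, so it is at least $q$ with probability at least $q$. We can therefore fix lists on which $C$ has success rate at least $q$, and for which no test has an excess error above $1/10$.

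*Finding a good test.* For a sequence $\mathbf v$ of length $l$, let $a(\mathbf v)$ be the fraction of its completions from the remaining lists on which the first $l$ outputs of $C$ are correct. The empty sequence has $a=1$. On sequences of length $m$, both $a$ and $\sqrt a$ equal the indicator of success. Thus the mean of $\sqrt a$ over $\Lambda_1\times\dots\times\Lambda_m$ is at least $(1-\kappa)^m$.

It follows that for some $i$ and some $\mathbf v$ of length $i-1$ with $a(\mathbf v)>0$,

$$\mathbb E_{y\in\Lambda_i}\sqrt{a(\mathbf v,y)}\ \ge\ (1-\kappa)\sqrt{a(\mathbf v)} .$$

Otherwise, revealing the coordinates one at a time would make that mean smaller than $(1-\kappa)^m$. Here we use that $a(\mathbf v)=0$ implies $a(\mathbf v,y)=0$ for all $y\in\Lambda_i$.

Put $M=a(\mathbf v)L^{m-i}$. For $y$ uniform in $\Lambda_i$, let

$$X=N_{\chi(y)}(\mathbf v,y)/M,\qquad X'=N_{1-\chi(y)}(\mathbf v,y)/M .$$

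Then $\mathbb E[X+X']=1$ and $\mathbb E\sqrt X\ge1-\kappa$. Hence

$$\mathbb E(1-\sqrt X)^2\le2\kappa,\qquad \mathbb E X'\le1-(1-\kappa)^2\le2\kappa .$$

By Markov's inequality, $\Pr[X<1/4]\le8\kappa$ and $\Pr[X'>1/8]\le16\kappa$.

Take $\theta=\lceil M/4\rceil$. Outside these two events, the count for the right answer is at least $\theta$ and the count for the wrong answer is at most $\theta/2$. So $A_{\mathbf v,\theta}$ has error at most $24\kappa=1/5$ on $\Lambda_i$, and at most $3/10$ under $D$.

*Removing the distribution.* Such a circuit exists for every $D$, with a single polynomial bound on its size. By the minimax theorem, some distribution over these circuits errs with probability at most $3/10$ on each $y$. By a Chernoff bound, the majority of some $O(s)$ of them is correct on all $y\in\{0,1\}^s$. Majority is monotone, so this is again a polynomial size nondeterministic circuit. Thus unsatisfiability is in $NP/poly$, and $NP\subseteq coNP/poly$. ∎

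**Theorem 6** *Suppose $NP\not\subseteq coNP/poly$, and let $0<\epsilon<1$. For every student for $LEXMAXSAT$ there are infinitely many formulas on which, against the correcting teacher, she finishes with at most $n^{1-\epsilon}$ counterexamples with probability less than $2^{-n^{1-\epsilon}}$.*

**Proof:** Suppose that some student violates the claim. Use the formulas $F_{\mathbf x}$ of Section 3 with $r=2s^c$. Put $m=r/2$ and $k=\lfloor r^{1-\epsilon/2}\rfloor$. By (1), for all large $s$ and every $\mathbf x$, she finishes with at most $k$ counterexamples with probability at least $2^{-k-1}$.

Let $D$ be any distribution on $\{0,1\}^s$, and draw $\mathbf x$ from $D^r$. In a successful run, the indices of the corrected groups form one of at most $(r+1)^k$ sequences. We can therefore fix her coins and a sequence $\sigma$ such that, with probability at least

$$2^{-k-1}(r+1)^{-k}=2^{-o(m)},$$

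the teacher makes exactly the corrections $\sigma$ and the next proposal is optimal.

For large $s$ we have $k\le m$. Choose $m$ indices that include all those in $\sigma$. By averaging, fix the strings $x_i$ at these indices without lowering the probability, and wire them in together with their optima.

Now consider the circuit whose input is the remaining $m$ strings. It builds $F_{\mathbf x}$, runs the student while making the corrections $\sigma$, and outputs the bits $z_i$ of the remaining groups in her next proposal. Its size is bounded by a polynomial independent of $D$. It computes all $m$ values of $\chi$ with probability at least $2^{-o(m)}$, which exceeds $2(1-\kappa)^m$ for large $s$. Lemma 6 now gives $NP\subseteq coNP/poly$, a contradiction. ∎

## 6 Conclusion

If $NP\not\subseteq P/poly$, the counterexample complexity of $MAXCLIQUE$, $MAXINDSET$ and $MINCOVER$ has leading term $n/2$. A maximal matching saves half of the trivial bound $n$, and no polynomial time strategy saves a further constant fraction on all large graphs. If $NP\not\subseteq coNP/poly$, a student for $LEXMAXSAT$ with $n^{1-\epsilon}$ counterexamples has a nearly exponentially small chance of success on infinitely many formulas.

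For $LEXMAXSAT$ we have weakened the hypothesis (Theorem 3) and, separately, lowered the success probability (Theorem 6). We have not raised the number of counterexamples beyond $n^{1-\epsilon}$, and our results do not answer the question of [RCR93] about superpolynomial lower bounds. It would also be interesting to find the second-order term for $MAXCLIQUE$, and the leading term for $MAXCYCLE$.
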